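# The Worst-Case Loss of Linear Codes for Index Coding With Coded Side Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** In index coding with coded side information (ICCSI), a sender holds $n$ packets over a finite field. Each user caches some linear combinations of the packets and requests another. We determine how much can be lost by insisting that the encoding be linear too. Let $\beta$ be the optimal broadcast rate of an instance, and let $\lambda$ be the optimal rate of linear codes of arbitrary block length. We prove that $\lambda\le n+1-\lceil n/\beta\rceil$ for every instance, and that instances over large prime fields come arbitrarily close to this bound. It follows that the supremum of $\lambda/\beta$, over all finite fields and all instances with $n$ packets, is exactly $\lfloor (n+1)^2/4\rfloor/n$. We then fix any finite field, the binary field included. For $0<\varepsilon\le1$ and all large $n$ we construct an instance with a non-linear code of rate at most $n^{\varepsilon}$, for which every linear code has rate at least $n-n^{1-\varepsilon/80}$. Linear coding is then asymptotically no better than sending all of the data. The results carry over to error correction in the Hamming and rank metrics when the block length is unrestricted.

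## I. Introduction

Index coding originates with Birk and Kol [2]. A sender broadcasts to several users, each of whom already has part of the data, and tries to meet all of their requests with as short a transmission as possible. Bar-Yossef *et al.* [3] identified the length of the best binary scalar linear code with the min-rank of a graph.

In relay networks and in caching, users often hold coded packets. This leads to the ICCSI problem [4], [5], also studied under the name *linear computation broadcast* [10]. Byrne and Calderini [1] developed its linear theory. They expressed the optimal length of an encoding $X\mapsto LX$ as a generalized min-rank $\kappa$ and studied error correction. They also showed that over a large enough field, $\kappa\le n-d$ whenever each user holds $d$ independent combinations of the $n$ packets. The significance of these results depends on how close linear codes come to the true optimum. All the data of an instance are linear, so one might expect them to come close.

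For uncoded side information, Lubetzky and Stav [6] found instances with a non-linear code of length $n^{\varepsilon}$ and min-rank at least $n^{1-\varepsilon}$. Their argument extends to vector linear codes, but the lower bound it gives is $o(n)$. Vector linear codes over all fields were shown to be insufficient in [7]. Blasiak, Kleinberg and Lubetzky [8] made that gap a small power of $n$, and asked whether the corresponding gap in network coding can be of order $n$. For index coding with uncoded side information it cannot: the $O(n\log\log n/\log n)$ approximation of the broadcast rate in [9] is obtained from vector linear codes.

For coded side information, linear codes are optimal with two users [10] and with three [11]. The closest work to ours is that of Yao and Jafar [12]. They showed that for almost all instances over $\mathbb F_{p^e}$, as $e\to\infty$, interference alignment approaches the rate $n/(d+1)$. They observed that this improves on random coding and on separate transmissions by a factor of up to about $n/4$. Their codes are linear over a subfield, and their comparison is with those two particular schemes. It therefore does not determine the loss of linear codes in general.

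### A. Our Contribution

We write $\beta$ for the optimal rate of all codes, and $\lambda$ for the optimal rate of codes that are linear over the field of the instance. In both cases the block length is arbitrary.

We first show that every code, however non-linear, can be replaced by a linear code with a controlled loss. Every instance with $n$ packets satisfies
$$\lambda\le n+1-\lceil n/\beta\rceil$$
(Theorem III.4). We then show that this bound is best possible. For each $j\in[n]$ there are instances over large prime fields with $\beta$ at most about $n/j$ and $\lambda$ at least about $n+1-j$ (Theorem IV.3). These instances have exponentially many users. Taking suprema over all finite fields and all instances with $n$ packets, we obtain in Corollary IV.4
$$\sup\{\lambda:\beta<x\}=n-\Big\lfloor \frac nx\Big\rfloor\quad(x>1),\qquad\qquad \sup\frac{\lambda}{\beta}=\frac1n\Big\lfloor\frac{(n+1)^2}{4}\Big\rfloor .$$

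Over a fixed field a different construction is needed. For $0<\varepsilon\le 1$ and large $n$ we give explicit instances with at most $n^{1+\varepsilon}$ users such that
$$\beta\le n^{\varepsilon}\qquad\text{and}\qquad\lambda\ge n-n^{1-\varepsilon/80}$$
(Theorem V.4). The new feature, compared with [6], is that linear codes save only a vanishing fraction of the transmissions. By our upper bound, the constant $1/80$ cannot be replaced by any number greater than $1$. For the min-rank $\kappa$ we obtain the sharp exponent (Theorem V.6). The non-linear codes in all three constructions have block length one.

Finally, we transfer the results to error-correcting index codes.

## II. Preliminaries

We write $[n]=\{1,\dots,n\}$, and $U<V$ if $U$ is a subspace of $V$. The $i$th row of a matrix $X$ is $X_i$. For $U<\mathbb F_q^n$ and $X\in\mathbb F_q^{n\times t}$, we let $UX$ denote the family $(uX)_{u\in U}$. Entropies are taken to base $q$.

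The multiplicity $\operatorname{mult}(\Psi,a)$ of a non-zero polynomial $\Psi$ at a point $a$ is the least degree of a monomial of $\Psi(a+x)$. We will use the following result of Dvir, Kopparty, Saraf and Sudan.

**Lemma II.1** ([13]). *Let $\mathbb F$ be a field, let $\mathcal S\subset\mathbb F$ be finite, and let $\Psi\in\mathbb F[x_1,\dots,x_s]$ be non-zero. Then*
$$\sum_{a\in\mathcal S^s}\operatorname{mult}(\Psi,a)\le \deg(\Psi)\,|\mathcal S|^{s-1}.$$

We also need three standard facts. By Hoeffding's inequality [14], for $u\ge0$ a Hamming ball of radius $s/2-u$ in $\{0,1\}^s$ has at most
$$2^s\exp(-2u^2/s) \tag{1}$$
points. By Lucas' theorem, if $P$ is a power of a prime $p$ and $x\ge0$ is an integer, then
$$\binom{x}{P-1}\equiv\begin{cases}1\pmod p&\text{if }x\equiv-1\pmod P,\\0\pmod p&\text{otherwise.}\end{cases} \tag{2}$$
Lastly, for $1\le k\le L\le t$ there is an $\mathbb F_q$-linear code in $\mathbb F_q^{L\times t}$ of dimension $kt$ and minimum rank distance $L-k+1$ [15], [16]. Such a code is called *maximum rank distance* (MRD).

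## III. Index Coding With Coded Side Information

The sender holds a matrix $X\in\mathbb F_q^{n\times t}$, whose rows are $n$ packets of block length $t$.

**Definition III.1.** An *instance* $\mathcal I$ over $\mathbb F_q$ with $n$ packets and $m\ge1$ users consists of subspaces $\mathcal X^{(i)}<\mathbb F_q^n$ and vectors $R_i\in\mathbb F_q^n\setminus\mathcal X^{(i)}$, for $i\in[m]$. User $i$ knows $\mathcal X^{(i)}X$ and requests $R_iX$. For each $t$ we put
$$\mathcal Z^{(i)}=\{Z\in\mathbb F_q^{n\times t}:\mathcal X^{(i)}Z=0,\ R_iZ\ne0\}.$$

Our constructions may produce users with $R_i\in\mathcal X^{(i)}$. These impose no condition and are discarded.

**Remark III.2.** In [1] the sender may know only $\mathcal X^{(S)}X$, for a subspace $\mathcal X^{(S)}$ containing the requests. This reduces to our setting on replacing $\mathbb F_q^n$ by $\mathcal X^{(S)}$ and $\mathcal X^{(i)}$ by $\mathcal X^{(i)}\cap\mathcal X^{(S)}$. Indeed, a linear map on $\mathcal X^{(S)}$ has an extension vanishing on $\mathcal X^{(i)}$ exactly when it vanishes on this intersection.

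### A. Linear and Non-Linear Codes

User $i$ can decode precisely when any two data matrices that differ by an element of $\mathcal Z^{(i)}$ are encoded differently.

**Definition III.3.** A *code* for $\mathcal I$ of block length $t$ is a map $E$ on $\mathbb F_q^{n\times t}$ such that $E(X)\ne E(X')$ whenever $X-X'\in\bigcup_i\mathcal Z^{(i)}$. Its *rate* is $t^{-1}\log_q|\operatorname{im}E|$. It is *linear* if $E$ is an $\mathbb F_q$-linear map. We denote the infimum of the rates in each class of codes as follows.

| | any block length | block length one |
|---|---|---|
| all codes | $\beta(\mathcal I)$ | $\beta_1(\mathcal I)$ |
| linear codes | $\lambda(\mathcal I)$ | $\kappa(\mathcal I)$ |

Thus $1\le\beta\le\lambda\le\kappa\le n$ and $\beta\le\beta_1\le\kappa$. The number $\kappa$ is the min-rank of [1], and it is the optimal length of encodings $X\mapsto LX$ for every $t$. A general linear code may also mix the columns of $X$, so $\lambda$ can be smaller than $\kappa$.

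A linear map with kernel $K$ is a code if and only if, for every $i\in[m]$,
$$Z\in K\ \text{ and }\ \mathcal X^{(i)}Z=0\quad\Longrightarrow\quad R_iZ=0. \tag{3}$$
Its rate is $n-t^{-1}\dim K$. In particular, for $\mathcal L<\mathbb F_q^n$, the map $X\mapsto\mathcal LX$ is a code of rate $\dim\mathcal L$ if $R_i\in\mathcal L+\mathcal X^{(i)}$ for all $i$. We say that $\mathcal L$ *serves* User $i$ if $R_i\in\mathcal L+\mathcal X^{(i)}$.

### B. An Upper Bound on the Optimal Linear Rate

The bound $\kappa\le n-d$ of [1] says little when some user has a small cache. We use an arbitrary code to find a subquotient of $\mathbb F_q^n$ in which all remaining users have large caches, and apply random linear coding there. The subquotient comes from a Harder–Narasimhan filtration (cf. [17]).

**Theorem III.4.** *Every instance $\mathcal I$ over $\mathbb F_q$ with $n$ packets and $m$ users satisfies*
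$$\lambda(\mathcal I)\le n+1-\Big\lceil\frac n{\beta(\mathcal I)}\Big\rceil,\qquad \kappa(\mathcal I)\le n+1-\Big\lceil\frac n{\beta(\mathcal I)}\Big\rceil+\lceil\log_q m\rceil .$$

*Proof.* Let $E$ be a code of block length $t$, and let $X$ be uniformly distributed. For $U<\mathbb F_q^n$ define
$$f(U)=t^{-1}I(UX;E(X))=\dim U-t^{-1}H(UX\mid E(X)).$$
Then $f(0)=0$ and $f$ is monotone. Submodularity of entropy gives
$$f(U)+f(U')\le f(U+U')+f(U\cap U'). \tag{4}$$
Since User $i$ can decode,
$$f(U+\langle R_i\rangle)=f(U)+1\qquad\text{if }\mathcal X^{(i)}<U\text{ and }R_i\notin U. \tag{5}$$
Put $\ell=f(\mathbb F_q^n)$. Then $\ell\ge1$ by (5), and $\ell$ is at most the rate of $E$. We choose $E$ with rate so close to $\beta$ that $\lceil n/\ell\rceil\ge\lceil n/\beta\rceil$.

*Step I: the filtration.* Let $\hat f$ be the least concave function on $[0,n]$ with $\hat f(\dim U)\ge f(U)$ for all $U$. Let its vertices be at $0=n_0<\dots<n_r=n$, and let $s_j$ be its slope on $[n_{j-1},n_j]$.

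By (4), the subspaces maximizing $f(U)-s_j\dim U$ are closed under sum and intersection. So there is a smallest and a largest such subspace, and their dimensions are $n_{j-1}$ and $n_j$. For $j<r$, the largest maximizer for $s_j$ is also a maximizer for $s_{j+1}$, and by its dimension it is the smallest one. We obtain a chain $0=\Sigma_0<\dots<\Sigma_r=\mathbb F_q^n$ with $\dim\Sigma_j=n_j$ and $f(\Sigma_j)=\hat f(n_j)$.

Let $j\ge1$ be least such that $\Sigma_j$ serves every user. Write
$$\Sigma=\Sigma_j,\qquad\Sigma'=\Sigma_{j-1},\qquad c=n-n_j,\qquad\gamma=\ell-f(\Sigma).$$
Concavity of $\hat f$ gives
$$s_j\le\frac{\ell-\gamma}{n-c},\qquad 0\le\gamma\le\frac{\ell c}{n}. \tag{6}$$

*Step II: the remaining users.* Call User $i$ *pending* if $\Sigma'$ does not serve it. For such a user put
$$T=\Sigma'+\mathcal X^{(i)}+\langle R_i\rangle,\qquad a_i=\dim(T\cap\Sigma)-\dim\Sigma'.$$
We claim that
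$$c+a_i\ge n/\ell. \tag{7}$$
We may assume that $c<n/\ell$, so that $\gamma\le\ell c/n<1$. By (5) and monotonicity, $f(T)\ge f(\Sigma')+1$. Hence by (4),
$$f(T\cap\Sigma)\ge f(T)+f(\Sigma)-\ell\ge f(\Sigma')+1-\gamma .$$
On the other hand $f(T\cap\Sigma)\le f(\Sigma')+s_ja_i$, because $\Sigma'$ maximizes $f(U)-s_j\dim U$. Thus $s_ja_i\ge1-\gamma$. As $\ell\ge1$, the function $x\mapsto(1-x)/(\ell-x)$ is non-increasing on $[0,1)$. It follows from (6) that
$$a_i\ge(n-c)\frac{1-\gamma}{\ell-\gamma}\ge(n-c)\frac{1-\ell c/n}{\ell-\ell c/n}=\frac n\ell-c,$$
which proves (7).

*Step III: the linear code.* Let $a$ be the least of the $a_i$, and let $k=\dim\Sigma-\dim\Sigma'-a+1$. For a pending user put $Y_i=(\Sigma'+\mathcal X^{(i)})\cap\Sigma$. This has codimension at most one in $T\cap\Sigma$, so $\dim\Sigma/Y_i\le k$.

Extend scalars to a field $\mathbb F_{q'}\supseteq\mathbb F_q$, and choose $k+u$ vectors of $\Sigma$ independently and uniformly. By the union bound over hyperplanes, they fail to span $\Sigma/Y_i$ with probability less than $(q')^{-u}/(q'-1)$. If $m\le(q')^{u}(q'-1)$, some choice therefore spans $\Sigma/Y_i$ for all pending users.

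Let $\mathcal L$ be the span of $\Sigma'$ and these vectors. For a pending user, $\mathcal L+\mathcal X^{(i)}$ contains $Y_i$, hence $\Sigma$, and hence $R_i$. So $\mathcal L$ serves all users. By (7),
$$\dim\mathcal L\le n+1-(c+a)+u\le n+1-\lceil n/\ell\rceil+u .$$
Taking $q'=q$ and $u=\lceil\log_qm\rceil$ gives the bound on $\kappa$. For $\lambda$, take $u=0$ and $q'=q^{t'}>m$, and identify $\mathbb F_{q'}^n$ with $\mathbb F_q^{n\times t'}$. ∎

## IV. Sharpness of the Bound Over Large Prime Fields

Fix integers $2\le j\le n-1$ and $S\ge2$. Let $p>S$ be prime, and let $B$ be the largest integer with $(B+1)B^{j-1}\le p$. We define an instance $\mathcal I_p$ over $\mathbb F_p$ with one user for each matrix
$$A\in\{0,1,\dots,S-1\}^{j\times(n-j)}.$$
If $u_1,\dots,u_j$ are the rows of $[\,I\mid A\,]$, this user has
$$\mathcal X^{(A)}=\langle u_2-Bu_1,\ u_3-Bu_2,\ \dots,\ u_j-Bu_{j-1}\rangle,\qquad R_A=u_1 .$$
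Thus $\dim\mathcal X^{(A)}=j-1$, and $\mathcal X^{(A)}+\langle R_A\rangle$ is the row space of $[\,I\mid A\,]$.

### A. A Non-Linear Code

The sender transmits the leading digits of each packet. This is a prime-field counterpart of the alignment scheme of [12], in the spirit of real interference alignment [18].

**Lemma IV.1.** *For fixed $n,j,S$ we have $\limsup_{p\to\infty}\beta_1(\mathcal I_p)\le n/j$.*

*Proof.* Put $T=B^{j-1}$ and $\Delta=\lfloor T/(nS)\rfloor$, which is positive for large $p$. Represent the packets by integers $x_1,\dots,x_n\in\{0,\dots,p-1\}$ and let
$$E(x)=(\lfloor x_1/\Delta\rfloor,\dots,\lfloor x_n/\Delta\rfloor).$$
Since $B\sim p^{1/j}$, the rate $n\log_p\lceil p/\Delta\rceil$ tends to $n/j$.

Suppose that $E(x)=E(x')$ and that the integer vector $z=x-x'$ satisfies $\mathcal X^{(A)}z\equiv0\pmod p$. The entries of $z$ have absolute value less than $\Delta$. Hence the integers $y_h=u_hz$ satisfy $|y_h|<T$.

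For $h<j$, the integer $y_{h+1}-By_h$ is divisible by $p$ and has absolute value less than $(B+1)T\le p$. It is therefore zero. This gives $T|y_1|=|y_j|<T$, so $R_Az=y_1=0$. Thus $E$ is a code. ∎

### B. A Lower Bound for Linear Codes

The power of linear alignment is known to be limited by the diversity of the coefficients [19]. Here we need a bound that is uniform in the block length. We show that a short linear code would yield a determinant vanishing to high order at every user.

**Lemma IV.2.** *We have $\lambda(\mathcal I_p)\ge(n+1-j)(1-j/S)$.*

*Proof.* Let $K$ be the kernel of a linear code of block length $t$. Extend scalars to the algebraic closure $\mathbb F$ of $\mathbb F_p$, which changes no ranks. For $V\in\mathbb F^{r\times n}$, let $\rho(V)$ be the rank of the map $Z\mapsto VZ$ on $K$. It depends only on the row space of $V$. Let $\rho_r$ be its maximum over $\mathbb F^{r\times n}$. Then $\rho_r\le rt$ and $\rho_n=\dim K$.

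Each maximum is attained on a non-empty Zariski open set. So there is an $n\times n$ matrix in which, for every $r$, each set of $r$ rows attains $\rho_r$. As a function of the set of rows, $\rho$ is submodular. Hence $\rho_{r-1}+\rho_{r+1}\le2\rho_r$ for $0<r<n$. With $\mu=\rho_j-\rho_{j-1}$, this concavity gives
$$\dim K\le(j-1)t+(n+1-j)\mu. \tag{8}$$

It remains to show that $\mu\le jt/S$, and we may assume $\mu>0$. The value $\rho_j$ is attained by a matrix whose first $j$ columns are independent, and so by a matrix of the form $[\,I\mid A\,]$.

Regard the $s=j(n-j)$ entries of $A$ as variables. In fixed bases, the map $Z\mapsto[\,I\mid A\,]Z$ on $K$ has a matrix whose entries are polynomials of degree at most one. Some $\rho_j\times\rho_j$ submatrix has a non-zero determinant $\Psi(A)$, and $\deg\Psi\le jt$.

Now let $A_0$ be the matrix of a user. By (3), the maps $Z\mapsto[\,I\mid A_0\,]Z$ and $Z\mapsto\mathcal X^{(A_0)}Z$ have the same kernel in $K$. Therefore
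$$\rho([\,I\mid A_0\,])\le\rho_{j-1}=\rho_j-\mu.$$
After invertible row operations with constant coefficients, $\mu$ rows of our submatrix vanish at $A_0$. Thus $\operatorname{mult}(\Psi,A_0)\ge\mu$. Lemma II.1 gives $\mu S^s\le jtS^{s-1}$, that is, $\mu\le jt/S$. Substituting in (8) bounds the rate $n-t^{-1}\dim K$ as required. ∎

**Theorem IV.3.** *Let $j\in[n]$ and $\varepsilon>0$. For every sufficiently large prime $p$ there is an instance $\mathcal I$ over $\mathbb F_p$ with $n$ packets such that*
$$\beta_1(\mathcal I)\le n/j+\varepsilon\qquad\text{and}\qquad\lambda(\mathcal I)\ge n+1-j-\varepsilon .$$

*Proof.* For $2\le j\le n-1$, apply Lemmas IV.1 and IV.2 with $S\ge n^2/\varepsilon$. For $j=1$, take $n$ users with no side information who request the $n$ packets. For $j=n$, take a single user. ∎

**Corollary IV.4.** *Let $\mathcal I$ range over all instances with $n$ packets over all finite fields, or over all prime fields. Then for every real $x>1$,*
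$$\sup\{\lambda(\mathcal I):\beta(\mathcal I)<x\}=n-\lfloor n/x\rfloor,\qquad\text{and}\qquad\sup\frac{\lambda(\mathcal I)}{\beta(\mathcal I)}=\frac1n\Big\lfloor\frac{(n+1)^2}4\Big\rfloor .$$

*Proof.* If $\beta<x$ then $\lceil n/\beta\rceil\ge\lfloor n/x\rfloor+1$, and Theorem III.4 gives $\lambda\le n-\lfloor n/x\rfloor$. Conversely, $j=\lfloor n/x\rfloor+1$ lies in $[n]$ and satisfies $n/j<x$, so Theorem IV.3 applies.

For the second formula, let $j=\lceil n/\beta\rceil\in[n]$. Then $\lambda\le n+1-j$ and $\beta\ge n/j$, so $\lambda/\beta\le j(n+1-j)/n$. The maximum of $j(n+1-j)$ is $\lfloor(n+1)^2/4\rfloor$. Theorem IV.3, applied to a maximizing $j$, gives the reverse inequality. ∎

**Example IV.5.** Let $n=3$, $j=2$, $S=20$ and $p=2^{127}-1$. There are $400$ users, indexed by $0\le a,a'<20$. User $(a,a')$ knows $X_2+a'X_3-B(X_1+aX_3)$ and requests $X_1+aX_3$. Here $B\ge2^{63}$ and $\Delta\ge2^{57}$, so it suffices to send $70$ bits for each packet. This gives a rate below $1.66$, while every linear code has rate at least $1.8$.

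## V. Linear Codes Over a Fixed Field

The code of Lemma IV.1 needs a large field. In this section $\mathbb F_q$ is an arbitrary fixed field, of characteristic $p$.

### A. Instances Built From the Lubetzky–Stav Graph

We begin with the construction of Lubetzky and Stav [6], which is based on that of Frankl and Wilson [20]. We include a proof because we need a particular choice of parameters.

**Lemma V.1.** *For each $\eta>0$ there is a constant $C$ such that the following holds for all large $N$. There are sets $\Gamma(i)\subset[N]\setminus\{i\}$, an integer $b\le(\log N)^C$ and vectors $g_1,\dots,g_N\in\mathbb F_p^b$ such that:*

1. *$g_i\cdot g_i=1$, and $g_i\cdot g_{i'}=0$ for all $i'\in\Gamma(i)$;*
2. *the instance over $\mathbb F_q$ in which User $i\in[N]$ requests $x_i$ and knows $(x_{i'})_{i'\in\Gamma(i)}$ has $\beta_1\le N^{\eta}$.*

*Proof.* Fix a power $P$ of $p$ with $P\ge\max\{3,7/\eta\}$. Let $y=\lceil(1+\log_PN)/P\rceil$, and let $Q$ be a prime with $y\le Q\le2y$. For large $N$ we have $Q>q$.

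Since $\binom{P^2Q}{PQ-1}\ge P^{PQ-1}\ge N$, we can choose distinct subsets $F_1,\dots,F_N$ of $[P^2Q]$, each of size $PQ-1$. Define
$$\Gamma(i)=\{i'\ne i:|F_i\cap F_{i'}|\equiv-1\pmod Q\}.$$

Let $g_i$ be the indicator vector of the family of $(P-1)$-subsets of $F_i$. Then $b=\binom{P^2Q}{P-1}=O((\log N)^{P-1})$, and
$$g_i\cdot g_{i'}=\binom{|F_i\cap F_{i'}|}{P-1}.$$
If $i'\in\Gamma(i)$, then $|F_i\cap F_{i'}|$ is less than $PQ-1$ and is $-1$ modulo $Q$, so it is not $-1$ modulo $P$. Property 1 now follows from (2).

For Property 2, fix an injection $\iota:\mathbb F_q\to\mathbb Z/Q\mathbb Z$. For each $(Q-1)$-subset $T$ of $[P^2Q]$, send
$$s_T=\sum_{i:\,T\subset F_i}\iota(x_i).$$
Applying (2) to the prime $Q$ gives
$$\sum_{T\subset F_i}s_T=\iota(x_i)+\sum_{i'\in\Gamma(i)}\iota(x_{i'}),$$
so User $i$ can decode. The rate is at most
$$\binom{P^2Q}{Q-1}\log_qQ\le(eP^2)^Q\log_qQ\le P^{3Q}\log_qQ\le N^{6/P+o(1)},$$
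which is at most $N^\eta$ for large $N$. ∎

Coded side information allows us to impose this instance on many linear images of the data at once. Given a family $\mathcal G$ of $N\times n$ matrices, let $\mathcal I(\mathcal G)$ have one user for each $G\in\mathcal G$ and $i\in[N]$. This user has request vector $G_i$ and side-information space $\langle G_{i'}:i'\in\Gamma(i)\rangle$. For $\sigma\in[b]$ put
$$D_\sigma=\operatorname{diag}(g_1(\sigma),\dots,g_N(\sigma)),$$
where $g_i(\sigma)$ is the $\sigma$th entry of $g_i$. The second part of the next lemma is a form of the product argument in [6].

**Lemma V.2.** *We have $\beta_1(\mathcal I(\mathcal G))\le|\mathcal G|N^\eta$. Moreover, let $K$ be the kernel of a linear code for $\mathcal I(\mathcal G)$ of block length $t$, let $G\in\mathcal G$ and let $Y\in\mathbb F_q^{N\times t}$. If $D_\sigma Y\in GK$ for all $\sigma\in[b]$, then $Y=0$.*

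*Proof.* For the first claim, apply the code of Lemma V.1 to $GX$ for each $G\in\mathcal G$.

For the second, fix $i\in[N]$. By linearity there is $Z\in K$ with $GZ=\sum_\sigma g_i(\sigma)D_\sigma Y$. Then $G_{i'}Z=(g_i\cdot g_{i'})Y_{i'}$ for every $i'$. This is zero for $i'\in\Gamma(i)$, and equals $Y_i$ for $i'=i$. By (3), $Y_i=0$. ∎

### B. Codes of Arbitrary Block Length

We will choose $\mathcal G$ so that, once a few linear forms are set to zero, a single matrix $G$ acts as $D_\sigma$ on a group of packets. Different choices of the forms will give different values of $\sigma$. The next lemma supplies these forms. Its use of finite differences and Hamming balls comes from two-server private information retrieval [21], [22]. We adapt it to $b$ centres by means of an error-correcting code.

Let $r\ge1$, let $\mathcal A$ be the set of $r$-subsets of $[2r]$, and put $M=|\mathcal A|$ and $\Omega=\{0,1\}^{2r}$. We write $\oplus$ for addition modulo $2$ in $\Omega$, and $\mathbf e_a$ for the standard basis vectors of $\mathbb F_q^{\mathcal A}$.

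**Lemma V.3.** *Suppose that $b\le e^{r/50}$. Then there are subspaces $W_\omega<\mathbb F_q^{\mathcal A}$, vectors $v^\tau_{a,\omega}\in\mathbb F_q^{\mathcal A}$ and words $c_{a,\sigma}\in\Omega$, for $\omega\in\Omega$, $a\in\mathcal A$ and $\sigma,\tau\in[b]$, such that*
$$\dim W_\omega\le(2r+1)e^{-r/25}M$$
*and, modulo $W_{\omega\oplus c_{a,\sigma}}$,*
$$v^\tau_{a,\omega}\equiv\begin{cases}\mathbf e_a&\text{if }\tau=\sigma,\\0&\text{if }\tau\ne\sigma.\end{cases} \tag{9}$$

*Proof.* For $y\in\Omega$, let $\varphi(y)\in\mathbb F_q^{\mathcal A}$ have $a$th entry $\prod_{h\in a}y_h$. Let $W_\omega$ be the span of the vectors $\varphi(y)$ with $d_H(y,\omega)\le4r/5$, where $d_H$ is the Hamming distance. The bound on its dimension follows from (1) and from $4^r\le(2r+1)M$.

Fix $a\in\mathcal A$. By (1), a ball of radius $2r/5$ in $\{0,1\}^r$ has at most $2^re^{-r/50}$ points. We can therefore greedily choose words $c_{a,1},\dots,c_{a,b}$, supported on $a$, at pairwise distances greater than $2r/5$.

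Now fix $\omega$ and write $\omega_\sigma=\omega\oplus c_{a,\sigma}$. Let $\mathcal C$ be the set of words that agree with $\omega$ outside $a$. For $y\in\mathcal C$, let $z(y)$ be the number of zeros of $y$ in $a$. Then
$$\sum_{y\in\mathcal C}(-1)^{z(y)}\varphi(y)=\mathbf e_a. \tag{10}$$
Indeed, in coordinate $a$ only the word with $z(y)=0$ contributes. In a coordinate $a'\ne a$, the terms cancel in pairs on flipping a fixed position of $a\setminus a'$.

For $y\in\mathcal C$, let $\bar y$ be obtained by flipping all positions in $a$. If $d_H(y,\omega_\sigma)>4r/5$, then $d_H(\bar y,\omega_\sigma)<r/5$, and this can hold for at most one $\sigma$. Let $\tau(y)$ be this index if it exists, and $1$ otherwise. Define
$$v^\tau_{a,\omega}=\sum_{y\in\mathcal C:\ \tau(y)=\tau}(-1)^{z(y)}\varphi(y).$$
If $\tau\neq\sigma$, every word in this sum is within distance $4r/5$ of $\omega_\sigma$, so $v^\tau_{a,\omega}\in W_{\omega_\sigma}$. The case $\tau=\sigma$ of (9) then follows from (10). ∎

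**Theorem V.4.** *Fix a prime power $q$ and $0<\varepsilon\le1$. For all sufficiently large $n$ there is an instance $\mathcal I$ over $\mathbb F_q$, with $n$ packets and at most $n^{1+\varepsilon}$ users, such that*
$$\beta_1(\mathcal I)\le n^{\varepsilon}\qquad\text{and}\qquad\lambda(\mathcal I)\ge n-n^{1-\varepsilon/80}.$$

*Proof.* *Step I: the instance.* Let $r=\lfloor(\varepsilon/3)\ln n\rfloor$, so that $M\le4^r\le n^{0.47\varepsilon}$. Let $N=\lfloor n/M\rfloor$, and apply Lemma V.1 with $\eta=\varepsilon/20$. For large $n$ we have $b\le(\log n)^C\le e^{r/50}$, so Lemma V.3 applies.

Divide the first $NM$ rows of $X$ into $N$ matrices $X[1],\dots,X[N]$, each with rows indexed by $\mathcal A$. Fewer than $M$ rows remain. For $a\in\mathcal A$ and $\omega\in\Omega$, define $N\times n$ matrices $\Pi_a$ and $G_{a,\omega}$ by
$$(\Pi_aX)_i=\mathbf e_aX[i],\qquad (G_{a,\omega}X)_i=\Big(\sum_{\tau=1}^bg_i(\tau)\,v^\tau_{a,\omega}\Big)X[i].$$
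Let $\mathcal G$ be the family of all $G_{a,\omega}$, and let $\mathcal I=\mathcal I(\mathcal G)$. There are at most $NM4^r\le n^{1+\varepsilon}$ users. By Lemma V.2,
$$\beta_1(\mathcal I)\le M4^rN^{\varepsilon/20}\le n^{0.99\varepsilon}.$$

*Step II: a contraction property.* Let $K$ be the kernel of a linear code for $\mathcal I$ of any block length $t$. For $K'<K$ and $\omega\in\Omega$ put
$$K'(\omega)=\{Z\in K':W_\omega Z[i]=0\text{ for all }i\in[N]\}.$$
We claim that for every $a\in\mathcal A$, and for $\omega$ uniform in $\Omega$,
$$\mathbb E_\omega\dim\Pi_aK'(\omega)\le(1-1/b)\dim\Pi_aK'. \tag{11}$$

Fix $a$ and $\omega$. By (9), every $Z\in K'(\omega\oplus c_{a,\sigma})$ satisfies $G_{a,\omega}Z=D_\sigma\Pi_aZ$. So if $Y$ lies in all $b$ of the spaces $\Pi_aK'(\omega\oplus c_{a,\sigma})$, then $D_\sigma Y\in G_{a,\omega}K$ for all $\sigma$. By Lemma V.2, $Y=0$.

These $b$ subspaces of $\Pi_aK'$ thus have trivial intersection, so their codimensions sum to at least $\dim\Pi_aK'$. Equivalently,
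$$\frac1b\sum_{\sigma=1}^b\dim\Pi_aK'(\omega\oplus c_{a,\sigma})\le(1-1/b)\dim\Pi_aK'.$$
If $\omega$ is uniform then so is each $\omega\oplus c_{a,\sigma}$. Averaging over $\omega$ gives (11).

*Step III: iteration.* Let $s=br$, and choose $\omega_1,\dots,\omega_s\in\Omega$ independently and uniformly. Put $K_0=K$ and $K_h=K_{h-1}(\omega_h)$. Applying (11) at each step,
$$\mathbb E\sum_{a\in\mathcal A}\dim\Pi_aK_s\le(1-1/b)^sMNt\le e^{-r}nt .$$
A matrix $Z$ is determined by the matrices $\Pi_aZ$ together with its remaining rows. Hence for some choice of the $\omega_h$,
$$\dim K_s\le e^{-r}nt+Mt .$$
Passing from $K_{h-1}$ to $K_h$ imposes at most $Nt\dim W_{\omega_h}\le(2r+1)e^{-r/25}nt$ linear conditions. Therefore
$$t^{-1}\dim K\le br(2r+1)e^{-r/25}n+e^{-r}n+M\le n^{1-\varepsilon/75+o(1)}.$$
This bound depends neither on $t$ nor on the code, and it is at most $n^{1-\varepsilon/80}$ for large $n$. ∎

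**Remark V.5.** The matrices $G_{a,\omega}$ have entries in $\mathbb F_p$, and Steps II and III are valid over $\mathbb F_p$. An $\mathbb F_p$-linear encoding for $\mathcal I$ is a linear code of the same rate for the corresponding instance over $\mathbb F_p$. So the lower bound also holds for encodings that are linear only over a subfield of $\mathbb F_q$.

### C. The Min-Rank

By Theorem III.4, an instance with $\beta\le n/k$ has $\kappa\le n-k+2+\log_qm$. We show that over every fixed field the saving $k$ is optimal up to a factor $k^{o(1)}$, provided that $k$ is large compared with $\log n$. The proof is the usual random construction of a subspace design [23].

**Theorem V.6.** *Fix a prime power $q$ and $0<\varepsilon<1$. For all sufficiently large $k$ and all $n\ge k$ there is an instance $\mathcal I$ over $\mathbb F_q$, with $n$ packets and at most $nk^{\varepsilon}$ users, such that*
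$$\beta_1(\mathcal I)\le n/k^{1-\varepsilon}\qquad\text{and}\qquad\kappa(\mathcal I)>n-k .$$

*Proof.* Apply Lemma V.1 with $N=\lfloor k/2\rfloor$ and $\eta=\varepsilon/2$. Put $u=\lceil N/b\rceil$ and $J=\lfloor2n/u\rfloor+1\le3nb/N$. Let $\mathcal G$ consist of $J$ independent uniformly random $N\times n$ matrices, and let $\mathcal I=\mathcal I(\mathcal G)$. For large $k$ there are at most $3nb\le nk^\varepsilon$ users, and $\beta_1(\mathcal I)\le JN^{\varepsilon/2}\le n/k^{1-\varepsilon}$.

Suppose that $\kappa(\mathcal I)\le n-k$. Then some linear code of block length one has a kernel $K$ of dimension exactly $k$. By Lemma V.2, for each $G\in\mathcal G$ the map
$$\mathbb F_q^N\to(\mathbb F_q^N/GK)^b,\qquad Y\mapsto(D_\sigma Y+GK)_{\sigma\in[b]},$$
is injective. Hence every $GK$ has codimension at least $u$.

For fixed $K$ and random $G$, a given $u$-dimensional space of linear forms annihilates $GK$ with probability $q^{-uk}$. So $GK$ has codimension at least $u$ with probability at most $q^{uN-uk}\le q^{-uk/2}$. There are at most $q^{nk}$ choices of $K$. The probability that $\kappa(\mathcal I)\le n-k$ is therefore at most $q^{nk-Juk/2}<1$. ∎

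## VI. Error Correction in the ICCSI Problem

Let $d$ be either the rank distance or the Hamming distance on $\mathbb F_q^{L\times t}$, where the latter counts the rows in which two matrices differ.

**Definition VI.1.** A *$\delta$-error-correcting index code* of length $L$ for $\mathcal I$, or $(\mathcal I,\delta)$-ECIC, is a map $E:\mathbb F_q^{n\times t}\to\mathbb F_q^{L\times t}$ such that $d(E(X),E(X'))\ge2\delta+1$ whenever $X-X'\in\bigcup_i\mathcal Z^{(i)}$. We let $\mathcal N^*(\mathcal I,\delta)$ be the least length of such a code over all $t$. We let $\mathcal N^{\rm lin}(\mathcal I,\delta)$ be the least length of an $\mathbb F_q$-linear one.

**Proposition VI.2.** *For either metric,*
$$\beta(\mathcal I)\le\mathcal N^*(\mathcal I,\delta)-2\delta\le\beta(\mathcal I)+1,\qquad\lambda(\mathcal I)\le\mathcal N^{\rm lin}(\mathcal I,\delta)-2\delta\le\lambda(\mathcal I)+1 .$$

*Proof.* We puncture and concatenate, as in the Singleton bound and the $\kappa$-bound of [1]. The rank distance is at most the Hamming distance. So for either metric, deleting $2\delta$ rows from an ECIC of length $L$ leaves a code for $\mathcal I$ of rate at most $L-2\delta$.

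Conversely, let $k=\lfloor\beta\rfloor+1$ and take a code of rate at most $k$. By using it on several blocks we may assume that $t\ge k+2\delta$. Compose it with an injection of its image into an MRD code in $\mathbb F_q^{(k+2\delta)\times t}$ of dimension $kt$. The result is an ECIC for both metrics.

If the given code is linear, both constructions can be made linear. This proves the bounds involving $\lambda$. ∎

Each of our bounds on $\beta$ and $\lambda$ therefore holds for error-correcting codes, after adding $2\delta$ and allowing for one further packet. We record the consequence of Theorem V.4.

**Corollary VI.3.** *Fix $q$ and $0<\varepsilon\le1$. For all large $n$ there is an instance $\mathcal I$ over $\mathbb F_q$ with $n$ packets such that, for every $\delta\ge0$ and for both metrics,*
$$\mathcal N^*(\mathcal I,\delta)\le n^\varepsilon+2\delta+1\qquad\text{and}\qquad\mathcal N^{\rm lin}(\mathcal I,\delta)\ge n-n^{1-\varepsilon/80}+2\delta .$$

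## VII. Conclusions

If an ICCSI instance has optimal rate $\beta$, then linear codes save at least $\lceil n/\beta\rceil-1$ of the $n$ transmissions, and in general no more can be guaranteed. The worst-case ratio of the two rates is about $n/4$. Even over $\mathbb F_2$, linear codes may need almost $n$ transmissions when $n^\varepsilon$ suffice.

The exact results use large prime fields, and two questions remain open over a fixed field. The first is whether $\lambda/\beta$ can be of order $n$. The second is whether the sharp exponent of Theorem V.6 holds for linear codes of every block length. Our constructions use coded side information in an essential way, and they give no new separation for uncoded instances.
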